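# How Much Memory Stopping Rules Need in Class Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown point of a metric space is observed with adversarial errors bounded by a known nonincreasing sequence $\epsilon_n\to0$. Kulkarni and Tse characterized the pairs of classes that can be discerned with a stopping rule, and stated the same condition, separation by open sets, with and without memory. We determine how far memory can actually be reduced. Suppose that $k$ such pairs are examined at once, that all the rules share a deterministic time-varying memory with $s$ states, and that no stopping signal may be withdrawn. This is possible for every choice of space and pairs if and only if $s>k$ or $\sum_n\epsilon_n^s<\infty$. For $s\le k$, the smallest margin that can be resolved by time $n$ is, in the worst case and up to factors depending on $k$ and $s$, the $\ell^s$ norm of the tail $(\epsilon_n,\epsilon_{n+1},\dots)$. When the series converges, a single $s$-state memory serves all such pairs in any given metric space. For example, with $\epsilon_n=n^{-1/2}$, three states suffice for all pairs at once, while two states fail for two pairs in the plane.**

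***Index Terms*—Classification, discernibility, stopping rule, finite memory, lower bound, Lebesgue covering theorem.**

## I. Introduction

A stream of improving approximations to an unknown object is often used to answer several questions. Some answers become certain early, others late, and some never. Consider the following tasks.

1) Given successive estimates of an impulse response, certify the sign of each nonzero coefficient.

2) Given finer and finer digitizations of a shape, certify that it is not convex, or not connected, whenever this is true.

3) Given approximations to a point, report sets that contain the point, are nested, and shrink to it.

In each task, an assertion made once must be maintained, although the next observation may support it less well than the last. We ask how much memory this takes.

Our setting is the class identification paradigm of Kulkarni and Tse [9], which builds on Dembo and Peres [4]. The $n$th observation lies within a known distance $\epsilon_n$ of the unknown. A stopping rule is a binary signal that is nondecreasing in time, eventually equals one, and guarantees a correct decision whenever it equals one. Propositions 5 and 15 of [9] state that such a rule exists exactly when the two classes have disjoint open covers, whether or not the rule can see past observations. If no memory were needed for one question, none would be needed for any number of questions.

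However, the memoryless test in [9] can fire at one time and fail to fire at the next. For one question this is harmless in practice, since we can halt or keep one bit. With several questions we cannot halt at the first answer, and keeping one bit for each of $k$ questions takes $2^k$ states.

We find the exact requirement. With $s\le k$ states, every family of $k$ questions can be handled if and only if

$$\sum_n\epsilon_n^s<\infty. \tag{1}$$

The case $s=1$ shows that Proposition 5 of [9], under the formal definition given there, needs the added hypothesis that the errors are summable. Condition (1) involves neither $k$ nor the dimension of the space. We show that it suffices even for all questions at once, in an arbitrary metric space.

Two lines of earlier work are close to ours. The first is hypothesis testing with time-varying finite memory, introduced by Cover [3]. Koplowitz [8] showed that $m+1$ states are necessary and sufficient for $m$ hypotheses on the bias of a coin; see [1] for a survey. Recent work treats adversarial tests with finite memory [10], language generation with bounded memory [7], and topological criteria for testing with finite precision [2]. These papers concern error probabilities or eventual correctness.

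The second line is consistent rounding. Dunkelman *et al.* [5] showed that $d+1$ values of side information are necessary and sufficient to round nearby vectors of $\mathbb R^d$ to a common point, and Vander Woude *et al.* [12] studied related partitions using Sperner-type lemmas. Our observation that $k+1$ states always suffice is a version of this idea, and we do not claim it as new. Our contribution concerns $s\le k$. In that range a rounding cannot be held fixed, and we determine how slowly it can be made to move. To our knowledge, neither the necessity nor the sufficiency of (1) has appeared before.

Section II defines the model, and Section III proves the lower bound. Section IV contains the main construction, which Section V turns into matching upper bounds. Section VI gives examples, and Section VII lists some remaining problems.

## II. Discernibility with Shared Memory

### A. Problem Setup

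Let $(X,\rho)$ be a metric space. Throughout, $\epsilon_1\ge\epsilon_2\ge\cdots$ are positive and tend to zero. An *information sequence* for $x\in X$ is any sequence in $X$ with $\rho(x_n,x)\le\epsilon_n$ for all $n$. We write $[s]=\{1,\dots,s\}$ and

$$E_s(n)=\Big(\sum_{m\ge n}\epsilon_m^s\Big)^{1/s}.$$

Vectors carry the maximum norm and are compared coordinatewise.

An *$s$-state memory* is a sequence of maps $U_n:[s]\times X\to[s]$. Its states are $\sigma_0=1$ and $\sigma_n=U_n(\sigma_{n-1},x_n)$. An *output* at time $n$ is any function of $(n,\sigma_{n-1},x_n)$. Earlier outputs cannot be read back. The memoryless rules of [9] are the case $s=1$. As in [9], the time index is free and computation within a step is unrestricted.

### B. Discernibility Criteria

A *question* is a pair $(A_0,A_1)$ of nonempty sets with disjoint open covers. By [9, Proposition 15], other pairs of nonempty sets have no stopping rule even with unlimited memory. The *margin* of $x\in A_i$ is the positive number $\rho(x,A_{1-i})$.

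A memory *supports* a question if it has binary outputs $h_n,\tau_n$ such that, for every $x\in A_i$, $i\in\{0,1\}$, and every information sequence for $x$:

1) $\tau_n$ is nondecreasing and eventually equals 1;

2) $h_n=i$ whenever $\tau_n=1$.

When one memory supports several questions, each has its own outputs. In particular, a question must be answered even if $x$ lies in neither class of some other question.

The outputs have *resolution $r$ at time $n$* if $\tau_n=1$ on every information sequence for every $x\in A_0\cup A_1$ of margin at least $r$. Table I collects our results.

**TABLE I.** Worst case over metric spaces and families of $k$ questions. Resolutions are optimal up to factors depending only on $k$ and $s$.

| States | Stopping rules always exist if and only if | Resolution at time $n$ |
|---|---|---|
| $s=1$ | $\sum\epsilon_n<\infty$ | $\sum_{m\ge n}\epsilon_m$ |
| $2\le s\le k$ | $\sum\epsilon_n^s<\infty$ | $(\sum_{m\ge n}\epsilon_m^s)^{1/s}$ |
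| $s>k$ | no condition | $\epsilon_n$ |

## III. A Lower Bound

We use Lebesgue's covering theorem [6, Ch. IV]: if finitely many closed sets cover an $s$-dimensional cube and none of them meets two opposite faces, then some point belongs to at least $s+1$ of them. The theorem will force new stopping signals, at every step, on a set of volume comparable to $\epsilon_n^s$.

*Proposition 1:* Let $X=\mathbb R^s$, and consider the $s$ questions $(\{\xi:\xi_j<0\},\{\xi:\xi_j>0\})$, $j\in[s]$. If an $s$-state memory supports all of them, then $\sum\epsilon_n^s<\infty$. If all of them have resolution $r$ at time $N$, then $r\ge E_s(N)/64$.

*Proof:* Let $\delta_n$ be the integer power of two in $(\epsilon_n/8,\epsilon_n/4]$. An *$n$-cell* is a closed cube of the grid $\delta_n\mathbb Z^s$. An $n$-cell $Q$ lies in a unique $m$-cell for each $m\le n$. Let $w(Q)$ be the list of the centers of these $n$ cells. This list begins an information sequence for every point within $\delta_n$ of $Q$.

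Let $\sigma(Q)$ be the state after reading $w(Q)$. Define $F(Q)\in\{0,1\}^s$ by letting $F_j(Q)$ be the value of $\tau_nh_n$ for question $j$ on this input.

Suppose that $P,Q$ are intersecting $n$-cells with $\sigma(P)=\sigma(Q)$, and that $P'\subset P$ is an $(n+1)$-cell. Then

$$F(Q)\le F(P'). \tag{2}$$

To see this, choose $\xi\in P'$ with no zero coordinate. The list $w(Q)$ followed by the center of $P'$ begins an information sequence for $\xi$. Its outputs at time $n+1$ are those of $w(P')$. Each product $\tau_nh_n$ is nondecreasing along the sequence, which proves (2). Taking $P=Q$ shows that $F$ cannot decrease from a cell to its children.

Let $K=[-L,L]^s$, where $L$ is a power of two. A cell meeting the face $\xi_j=-L$ has $F_j=0$. Assume for now that $L$ and $N$ satisfy the following.

($*$) We have $\delta_N\le L$, and for every $j$ and $n\ge N$, each $n$-cell meeting the face $\xi_j=L$ of $K$ has $F_j=1$.

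We claim that, for each $n\ge N$, some $(n+1)$-cell in $K$ has a different value of $F$ from its parent. If not, (2) shows that intersecting $n$-cells in $K$ with equal states have equal values of $F$. For $f\in\{0,1\}^s$, let $K_f$ be the union of the $n$-cells in $K$ with $F=f$. These closed sets cover $K$, and none meets two opposite faces. Since there are only $s$ states, no point lies in more than $s$ of them. This contradicts Lebesgue's theorem.

Consider $\delta_n^s\sum_Q\sum_jF_j(Q)$, where $Q$ ranges over the $n$-cells in $K$. This quantity lies between $0$ and $s(2L)^s$. By the claim, it increases by at least $\delta_{n+1}^s$ when $n\ge N$ is replaced by $n+1$. Hence

$$\sum_{n>N}\epsilon_n^s\le s(16L)^s. \tag{3}$$

For the first assertion, take $L=1$. Fix $j$, and consider the cells that meet the face $\xi_j=1$ of $K$ and have $F_j=0$. There are finitely many for each $n$, and the family is closed under taking parents. If it were infinite, König's lemma would give a nested sequence of such cells shrinking to a point of the face. Their centers would form an information sequence for that point on which question $j$ is never answered correctly. So the family is finite. Thus ($*$) holds for large $N$, and (3) applies.

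For the second assertion, note that $r>\epsilon_N$. Indeed, $N$ zero observations are consistent with both of the points $(\pm\epsilon_N,0,\dots,0)$. Therefore ($*$) holds with $L$ the power of two in $[r,2r)$, and (3) gives

$$E_s(N)^s\le(1+s\,32^s)r^s\le(64r)^s. \qquad\square$$

The bound $r>\epsilon_N$ in this proof holds for any amount of memory.

## IV. A Construction for Bounded Errors

In this section the unknown is $u\in[0,1]^k$, and the observations $y(n)\in[0,1]^k$ satisfy $\|y(n)-u\|\le e$ for a fixed small $e$. We construct $k$ nondecreasing threshold tests that share $s$ states and whose thresholds drift by only $O(e^s)$ per step.

The idea is as follows. A threshold that advances by more than the noise at each step needs no memory. We use such thresholds to drive a first level of counters, which tick at a rate of order $e$. Each tick advances the thresholds of a second level by order $e$, so that level ticks at a rate of order $e^2$, and so on. At each level after the first, we arrange that at most one threshold is close to the observation, and that its position identifies the relevant counter values. It will then be enough to remember a single level number.

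### A. Aligning the Thresholds

The following map makes thresholds for different coordinates parallel where they would otherwise cross. Put $\delta=1/(8k)$.

*Lemma 1:* There is a $40k$-Lipschitz map $G:\mathbb R^k\to\mathbb R^k$ with these properties.

a) $|G_j(z)-z_j|\le1$, and $G_j(z)=z_j$ if $z_j$ is an integer.

b) For $i,j\in[k]$ and $p\in\mathbb Z$, the number $G_j(z)-G_i(z)-p$ is nonnegative if $z_j-z_i-p\ge-\delta$, and nonpositive if $z_j-z_i-p\le\delta$.

*Proof:* Define

$$\omega_z(t)=\max\{0,\ \min_i\operatorname{dist}(t-z_i,\mathbb Z)-\delta\},\qquad \psi_z(t)=\frac{\int_0^t\omega_z}{\int_0^1\omega_z},$$

and set $G_j(z)=\psi_z(z_j)$. We have $\omega_z\ge\delta$ on at least half of $[0,1]$, so the denominator is at least $\delta/2$.

The function $\psi_z$ is nondecreasing, fixes the integers, and satisfies $\psi_z(t+1)=\psi_z(t)+1$. It equals $G_i(z)+p$ on $[z_i+p-\delta,z_i+p+\delta]$. This gives a) and b).

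Since $\omega_z\le1/2$, the function $\psi_z$ is $(1/\delta)$-Lipschitz. Since $|\omega_z-\omega_{z'}|\le\|z-z'\|$, we have $|\psi_z-\psi_{z'}|\le4\|z-z'\|/\delta$ on $[0,1]$, and hence everywhere by periodicity. So $G$ is $(5/\delta)$-Lipschitz. □

The rest of this section proves the following statement.

*Lemma 2:* For all $k,s\ge1$ there are $C_0,e_0>0$ with the following property. For each $e\in(0,e_0]$ and $\phi\in[0,1]$, there is an $s$-state memory on $[0,1]^k$ with outputs $f(n)\in\{0,1\}^k$ such that, whenever all observations are within $e$ of some $u\in[0,1]^k$, the sequence $f(n)$ is nondecreasing and

$$f_j(n)=\begin{cases}1&\text{if }G_j(u)+\phi\ge1+C_0e,\\ 0&\text{if }G_j(u)+\phi\le1-C_0(e+ne^s).\end{cases} \tag{4}$$

We first define $f(n)$ using integer registers, and then show that $s$ states can reproduce the registers exactly. All constants depend only on $k$ and $s$.

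### B. A Rule with Registers

Set

$$R=88k,\qquad B=k+10,\qquad M=B^{sk+1},\qquad w_{l,j}=B^{(l-1)k+j},$$

$$\gamma=160kR^{s-1}e,\qquad \eta=5\gamma .$$

A register vector is an integer array $a=(a_{l,j})$, indexed by a *level* $l\in[s]$ and a coordinate $j\in[k]$. For $l\ge2$, the *context of level $l$* consists of all registers at levels $l-1,l,\dots,s$. Define $I_{1,j}=n$ and, for $l\ge2$,

$$I_{l,j}=M(a_{l-1,j}-Ra_{l,j})+j+\sum_{l'\ge l-1}\sum_{i=1}^k w_{l',i}\,a_{l',i}.$$

The test attached to register $(l,j)$ is

$$H_{l,j}(n,y,a)=G_j(R^{s-l}y)+\phi-a_{l,j}+\eta I_{l,j}.$$

For $l\ge2$, it does not depend on $n$, and it depends on $a$ only through the context of level $l$. Two properties follow directly from the definition.

**(P1)** Changing $y$ by at most $4e$ changes $H_{l,j}$ by at most $\gamma$.

**(P2)** If $n\le n'$, $a\le a'$, and $a_{l,j}=a'_{l,j}$, then $H_{l,j}(n',y,a')\ge H_{l,j}(n,y,a)$. The gain is at least $\eta$ if $l=1$ and $n'>n$, or if $l\ge2$ and $a,a'$ differ on the context of level $l$.

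Call $a$ *stable* for $(n,y)$ if all its tests are negative. Starting from any $a$, repeatedly add one to the first register, in a fixed order, whose test is nonnegative. By (P2), this process can never pass a stable vector $a'\ge a$. So if such a vector exists, the process ends at the least one. We denote it by $\mathrm{cl}_{n,y}(a)$.

We next locate the stable vectors. Put $W_l=\sum_iw_{l,i}$, and define speeds $v_l$ by

$$v_1=\eta,\qquad v_l=\eta\Big(M(v_{l-1}-Rv_l)+\sum_{l'\ge l-1}W_{l'}v_{l'}\Big)\quad(l\ge2). \tag{5}$$

Substitute $v_l=\eta^lt_l$ and divide equation $l$ by $\eta^l$. The result is a linear system whose coefficients are polynomials in $\eta$. At $\eta=0$ it reads $t_1=1$, $t_l=(M+W_{l-1})t_{l-1}$, which is nonsingular and has a positive solution. Hence, for small $e$, system (5) has a positive solution with $v_l=O(e^l)$.

Define

$$c_{l,j}(n,y)=R^{s-l}y_j+v_ln,\qquad \beta(n,y)=\lfloor c(n,y)\rfloor-3.$$

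For the analysis only, write $c(n)=c(n,u)$ and $\bar a(n)=\lceil c(n)\rceil+3$.

Suppose that $\|y-u\|\le3e$ and $\|a-c(n)\|\le5$. By (5), $\eta I_{l,j}=v_ln+O(e)$, uniformly in $n$. Together with (P1), this gives

$$\big|H_{l,j}(n,y,a)-\big(G_j(R^{s-l}u)+\phi+v_ln-a_{l,j}\big)\big|\le C_1e. \tag{6}$$

Choose $e_0$ so that $C_1e\le1/2$, $v_l\le1/4$, and $3R^{s-1}e\le1/4$ whenever $e\le e_0$. By Lemma 1a), the test in (6) then lies between $c_{l,j}(n)-a_{l,j}-3/2$ and $c_{l,j}(n)-a_{l,j}+5/2$. For $\|y-u\|\le3e$ we obtain two more properties.

**(P3)** The vector $\bar a(n)$ is stable for $(n,y)$. Every stable $a$ with $c(n)-5\le a\le\bar a(n)$ satisfies $a>c(n)-2$ in each coordinate.

**(P4)** $c(n)-5\le\beta(n,y)\le c(n)-11/4$.

The rule with registers is

$$a(1)=\mathrm{cl}_{1,y(1)}\big(\beta(1,y(1))\big),\qquad a(n+1)=\mathrm{cl}_{n+1,y(n+1)}(a(n)).$$

By induction using (P3) and (P4), this sequence is well defined and nondecreasing, and

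$$c(n)-2<a(n)\le\bar a(n). \tag{7}$$

Moreover, every intermediate vector at time $n$ is within 5 of $c(n)$.

Set $f_j(n)=1$ exactly when $a_{s,j}(n)\ge2$. Then $f(n)$ is nondecreasing. Stability and (6) give $a_{s,j}(n)>G_j(u)+\phi-C_1e$, which proves the first case of (4) for $C_0\ge C_1$.

For the second case, note that register $(s,j)$ starts below 1. If $f_j(n)=1$, it was therefore increased from 1 to 2 at some time $m\le n$. At that increment, (6) gives

$$G_j(u)+\phi\ge1-C_1e-v_sm.$$

Since $v_s=O(e^s)$, the second case holds for large enough $C_0$.

### C. Replacing the Registers by $s$ States

For $l\ge2$, a *record of level $l$ at $(n,y)$* is a pair $(j,b)$, where $j\in[k]$ and $b$ assigns integers to the context of level $l$, such that

- each entry of $b$ is within 5 of the corresponding entry of $c(n,y)$, and
- $|H_{l,j}(n,y,b)|\le2\gamma$.

*Lemma 3:* For each $l\ge2$ and each $(n,y)$, there is at most one record of level $l$.

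*Proof:* Let $(j,b)$ and $(i,b')$ be records. Put $z=R^{s-l}y$, $p=b_{l,j}-b'_{l,i}$, and $d=z_j-z_i-p$. The difference between the two tests is

$$[G_j(z)-G_i(z)-p]+\eta(Mq+q'), \tag{8}$$

where

$$q=b_{l-1,j}-b'_{l-1,i}-Rp,\qquad q'=j-i+\sum_{l'\ge l-1}\sum_{t=1}^k w_{l',t}(b_{l',t}-b'_{l',t}).$$

The absolute value of (8) is at most $4\gamma<\eta$. The first condition on records gives $|q-Rd|\le10$. It also shows that $q'$ is a combination of distinct powers among $B^0,\dots,B^{sk}$, with integer coefficients of absolute value at most $B-1$. Hence $|q'|<M$, and $q'=0$ only if all these coefficients vanish.

If $d>\delta$, then $q>R\delta-10=1$. The bracket in (8) is nonnegative by Lemma 1b), so (8) is at least $\eta$, a contradiction. The case $d<-\delta$ is symmetric.

Thus $|d|\le\delta$, and the bracket is zero. The integer $Mq+q'$ must then be zero. This forces $q'=0$, so $j=i$ and $b=b'$. □

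We now define a decoder $D_n(\sigma,y)$. It starts with the vector $\beta(n,y)$. If $\sigma=l\ge2$, it finds the record $(j,b)$ of level $l$ at $(n,y)$, adds one to $b_{l,j}$, and raises each register in the context of level $l$ to at least the resulting value. Finally, for every $\sigma$, it applies $\mathrm{cl}_{n,y}$. If a required record or closure does not exist, the value of the decoder is arbitrary.

*Lemma 4:* Suppose that $y(1),\dots,y(n)$ are within $e$ of $u$. Then there is $\sigma\in[s]$ such that

$$D_{n+1}(\sigma,y')=\mathrm{cl}_{n+1,y'}(a(n))\quad\text{for all }y'\in[0,1]^k\text{ with }\|y'-y(n)\|\le2e. \tag{9}$$

*Proof:* List in order all the increments that lead from $\beta(1,y(1))$ to $a(n)$. Consider an increment of register $(l,j)$, made at time $m$ from the vector $b$. Call it *critical* if

1) $l\ge2$;

2) $H_{l,j}(m,y(m),b)<\gamma$; and

3) $b>c(n+1)-2$ on every register in the context of level $l$.

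If no increment is critical, take $\sigma=1$. Otherwise, let the last critical increment be made to register $(l^*,j^*)$ from the vector $b^*$, and take $\sigma=l^*$.

Fix $y'$ as in (9). It is within $3e$ of $u$ and within $4e$ of every $y(m)$, $m\le n$. If $\sigma\ge2$, then $j^*$ and the restriction of $b^*$ to the context form a record of level $l^*$ at $(n+1,y')$. Indeed, the first requirement follows from 3) and (7), and the second from 2) and (P1). By Lemma 3, this is the record that the decoder finds.

By (P4) and (7), $\beta(n+1,y')\le a(n)$. Thus the decoder applies the closure to a vector that is at most $a(n)$. Its output $a'$ therefore satisfies

$$a'\le\mathrm{cl}_{n+1,y'}(a(n))\le\bar a(n+1).$$

By (P3) and (P4), also $a'>c(n+1)-2>\beta(1,y(1))$. Since $a'$ is stable, it remains only to prove that $a(n)\le a'$.

Suppose not, and take the first listed increment that carries a register above its value in $a'$. Let it be made to $(l,j)$ at time $m$ from $b$. Then

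$$b\le a',\qquad b_{l,j}=a'_{l,j},\qquad H_{l,j}(m,y(m),b)\ge0.$$

We show that $H_{l,j}(n+1,y',a')\ge0$, which contradicts the stability of $a'$. By (P1), replacing $y(m)$ by $y'$ costs at most $\gamma$. If 2) fails, the test can afford this loss. In each of the remaining cases, (P2) provides a gain of $\eta>\gamma$:

- If 1) fails, then $l=1$ and $n+1>m$.
- If 1) holds and 3) fails, then $a'$ and $b$ differ on the context of level $l$, because $a'>c(n+1)-2$.
- If the increment is critical, it occurs no later than the last critical one. We cannot have $l\ge l^*$, since the decoded record would then ensure $a'_{l,j}\ge b_{l,j}+1$. So $l<l^*$, and register $(l^*,j^*)$ belongs to the context of level $l$. On this register, $a'>b^*\ge b$. □

*Proof of Lemma 2:* At time $n$, compute $a(n)=D_n(\sigma_{n-1},y(n))$ and output $f(n)$. Then store the least $\sigma$ satisfying (9), or 1 if there is none. Condition (9) involves only $n$, $a(n)$, and $y(n)$, so this defines an $s$-state memory.

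Since $\sigma_0=1$, the vector $a(1)$ is computed correctly. Consecutive observations differ by at most $2e$, so Lemma 4 shows by induction that every $a(n)$ is computed correctly. The required properties of $f(n)$ were proved in Section IV-B. □

## V. Results on Discernibility with $s$ States

### A. Finitely Many Questions

We first allow the error bound to decrease with time. The binary outputs $f_j(n)$ will be called *flags*.

*Lemma 5:* For all $k,s\ge1$ there is $\kappa=\kappa(k,s)\in(0,1]$ with the following property. Let $e_1\ge e_2\ge\cdots>0$ satisfy $\sum e_n^s\le\kappa^s$. Then there is an $s$-state memory on $[0,1]^k$ with $k$ flags such that, whenever $u\in[0,1]^k$ and $\|y(n)-u\|\le e_n$ for all $n$,

a) each flag is nondecreasing, and

b) if $u_j\in\{0,1\}$, then $f_j(n)=u_j$ for all $n$.

If $s>k$, it is enough to assume $e_1\le\kappa$.

*Proof:* Put $\bar e_i=2^{-i}\kappa$ for $i\ge0$. Let block $i$ consist of the $T_i$ consecutive times at which $\bar e_i/2<e_n\le\bar e_i$, and set $\alpha_i=C_0(\bar e_i+T_i\bar e_i^{\,s})$. Then

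$$\sum_i\alpha_i\le C_0(2\kappa+2^s\kappa^s).$$

Choose $\kappa\le e_0$ so that the right side is at most $1/8$. In block $i$, run the memory of Lemma 2 afresh, with error bound $\bar e_i$ and

$$\phi_i=\tfrac12+2\sum_{i'<i}\alpha_{i'}\in[\tfrac12,\tfrac34].$$

Property b) follows from (4) and Lemma 1a). The flags are nondecreasing within each block. If flag $j$ equals 1 at some time in block $i$, then $G_j(u)+\phi_i>1-\alpha_i$. For every $i'>i$, it follows that

$$G_j(u)+\phi_{i'}>1+\alpha_i\ge1+C_0\bar e_{i'}.$$

So the flag equals 1 throughout block $i'$, which proves a).

For $s>k$, take instead $\kappa=1/(5(k+2))$. Among the $k+1$ thresholds $\sigma/(k+2)$, $\sigma\in[k+1]$, at least one is at distance $1/(2(k+2))$ or more from all $k$ coordinates of $y(1)$. Store its index permanently, and let $f_j(n)$ indicate whether $y_j(n)$ exceeds it. The flags are then constant in time and satisfy b). □

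*Proposition 2:* Let $k$ questions on a metric space be given. If $\sum\epsilon_n^s<\infty$, some $s$-state memory supports all of them, with resolution $CE_s(n)$ at every time $n$. If $s>k$, some $s$-state memory supports all of them with resolution $C\epsilon_n$, with no summability assumption. Here $C$ depends only on $k$ and $s$.

*Proof:* For question $(A_0^j,A_1^j)$, put

$$g_j(x)=\tfrac12\big(\rho(x,A_0^j)-\rho(x,A_1^j)\big),\qquad d_j=|g_j|.$$

Both functions are 1-Lipschitz. On $A_0^j\cup A_1^j$, the sign of $g_j$ gives the class, and $d_j$ is half the margin.

Let $r_n$ be the least integer power of two that is at least $E_s(n)/\kappa$. For the second assertion, use $\epsilon_n/\kappa$ instead. Divide time into maximal stages on which $r_n$ has a constant value $r$. In each stage, run the memory of Lemma 5 afresh, with error bounds $\epsilon_n/r$, on the inputs

$$y_j(n)=\min\{1,\max\{0,\ d_j(x_n)/r-1\}\}. \tag{10}$$

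The vector $u$ is given by the same formula with $x$ in place of $x_n$.

Within the stage, flag $j$ is nondecreasing. It equals 0 if $d_j(x)\le r$, and equals 1 if $d_j(x)\ge2r$. Every later stage has a value at most $r/2$, so a flag that equals 1 stays at 1 forever. Also, since $\epsilon_n\le r_n$,

$$f_j(n)=1\quad\Longrightarrow\quad d_j(x)>\epsilon_n. \tag{11}$$

Use flag $j$ as the stopping signal for question $j$, and decide by the sign of $g_j(x_n)$. By (11), the decision is correct whenever the flag equals 1. The flag equals 1 at time $n$ if the margin is at least $4r_n$, and $r_n\to0$. We may therefore take $C=8/\kappa$. □

Combining the two bounds gives the exact condition.

*Proposition 3:* Fix $k,s\ge1$ and the rate $\{\epsilon_n\}$. Every family of $k$ questions on every metric space is supported by some $s$-state memory if and only if $s>k$ or $\sum\epsilon_n^s<\infty$.

*Proof:* Sufficiency is Proposition 2. If $s\le k$ and the series diverges, use the questions of Proposition 1, with repetitions if $s<k$. □

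For $\epsilon_n=n^{-\alpha}$ with $\alpha>0$, the number of states needed in the worst case is thus exactly

$$1+\min\{k,\lfloor1/\alpha\rfloor\}.$$

Further states make the rules faster. If $1/\alpha<s\le k$, the worst-case time needed to resolve a small margin $\Delta$ is of order $\Delta^{-s/(\alpha s-1)}$. If $s>k$, it is of order $\Delta^{-1/\alpha}$.

### B. All Questions at Once

Under (1), the memory need not depend on the questions.

*Proposition 4:* Suppose that $\sum\epsilon_n^s<\infty$. On every metric space there is an $s$-state memory with set-valued outputs $S_n$ such that, for every $x$ and every information sequence for $x$,

$$x\in S_{n+1}\subset S_n\quad\text{for all }n,\qquad \operatorname{diam}S_n\to0.$$

This memory supports every question on the space. If $\sum\epsilon_n^s=\infty$, no such memory exists on $\mathbb R^s$.

*Proof:* We first extend the preceding construction to a sequence $d_1,d_2,\dots$ of nonnegative 1-Lipschitz functions. Choose $N_1<N_2<\cdots$ with $E_s(N_p)\le\kappa(p,s)2^{-p}$. During $[N_p,N_{p+1})$, apply Lemma 5 to the inputs (10), with $r=2^{-p}$ and $j\le p$. Flags not yet in use are 0. As before, all flags are nondecreasing and satisfy (11), and flag $j$ eventually equals 1 if $d_j(x)>0$.

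We choose the functions by the standard device from Stone's proof that metric spaces are paracompact [11]. Fix a well-ordering $\prec$ of $X$. For positive integers $q,i$ and $z\in X$, set

$$V_{q,i,z}=\{x:\ \rho(x,z)\le1/q-1/i,\ \text{ and }\rho(x,z')\ge1/q\text{ for all }z'\prec z\}.$$

For fixed $q$ and $i$, distinct nonempty sets of this form are at distance at least $1/i$. Their open $1/(2i)$-neighborhoods $O_{q,i,z}$ are therefore disjoint, and each has diameter at most $2/q$. For every $x$ and $q$, some $V_{q,i,z}$ contains $x$: take the first $z$ with $\rho(x,z)<1/q$, and then take $i$ large.

Use one flag for each of the countably many functions

$$d_{q,i}(x)=\max\Big\{0,\ \frac1{2i}-\rho\Big(x,\bigcup_zV_{q,i,z}\Big)\Big\},$$

where the distance to the empty set is infinite. If flag $(q,i)$ equals 1 at time $n$, then (11) shows that $x$ and $x_n$ lie in the same set $O_{q,i,z}$. This set is determined by $x$, and it can be identified from $x_n$.

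Let $S_n$ be the intersection of these sets over all flags equal to 1, with $S_n=X$ if there are none. The sets $S_n$ contain $x$ and are nested. For each $q$, some flag $(q,i)$ eventually equals 1, so their diameters tend to zero.

Given a question, let $\tau_n=1$ when $S_n$ misses one of its classes, and decide for the other class. Every point of either class has positive margin, so this is a valid stopping rule. The last assertion now follows from Proposition 1. □

## VI. Examples

### A. Geometric Problems

Let $X$ consist of the nonempty compact subsets of the unit square, with the Hausdorff metric. As in [9], the $n$th observation is the union of the pixels of side $1/n$ that meet the shape. The error is at most $\sqrt2/n$, so Proposition 4 applies with $s=2$. Thus one bit of memory gives permanent certificates for all open properties at once. These include nonconvexity and disconnectedness.

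The bit is necessary, even though the observations here are exact digitizations and are not chosen by an adversary. For irrational $t\in(0,1)$, let

$$K_t=([0,t]\cup[2/3,1])\times[0,1].$$

This shape is nonconvex exactly when $t<2/3$, and its $n$th digitization depends only on $\lfloor nt\rfloor$.

Suppose that a memoryless signal is nondecreasing on each shape, and eventually equals 1 exactly on the nonconvex shapes. For large $n$, the supremum of the values of $t$ at which it equals 1 has the form $p_n/n$, with $p_n$ a positive integer. These suprema are nondecreasing and at most $2/3$. But $p_{n+1}/(n+1)\ge p_n/n$ forces $p_{n+1}\ge p_n+1$. Hence $\liminf p_n/n\ge1$, a contradiction. The same shapes give the same conclusion for disconnectedness.

### B. System Identification

Let $X=\ell^1$ be the space of stable impulse responses, and suppose that the estimates have error at most $n^{-1/2}$. By Proposition 4, three states suffice to certify, eventually and permanently, the sign of every nonzero coefficient. Two states cannot do this even for the first two coefficients. To see this, restrict to responses supported on those coefficients, and apply Proposition 1 with the rate $\frac12n^{-1/2}$.

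### C. Language Identification

When strings are presented in a fixed order, the metric used in [9] is an ultrametric. The closed ball of radius $\epsilon_n$ about $x_n$ then equals the ball of the same radius about $x$. These balls are already nested, so one state supports every question at every rate. The need for memory in Proposition 1 therefore depends on the geometry of the space as well as on the rate.

## VII. Concluding Remarks

Separation by open sets determines whether a stopping rule exists, but it does not determine how much memory the rule needs. For $s\le k$, the worst-case condition is that the error sequence belong to $\ell^s$, and the $\ell^s$ norm of its tail gives the best resolution.

Several problems remain. Our constants grow rapidly with $k$ and $s$, and we do not know their correct order. We have treated only deterministic rules and nonincreasing error bounds. Finally, Proposition 3 is a worst-case statement. It would be interesting to find the exact condition on the rate for a given space, such as a self-similar set.
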